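# The Worst-Case Averaging Error of a Reversible Network under Bounded Delays, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear consensus still converges when messages suffer bounded time-varying delays, but its limit need not be the average. We determine how far the limit can move on each individual network. Consider a fixed reversible protocol in which every node gives total weight between $\kappa h$ and $h\le 1/2$ to its neighbours, and let the delays vary arbitrarily between $0$ and $B$. For initial values in $[0,1]$, the worst-case error equals, up to factors depending only on $\kappa$, the largest possible network average of $\min\{1,hB\sqrt{1+N_i}\}$. Here $N_i$ measures the number of time scales on which the delay-free protocol is active at node $i$, and the maximum is the value of an explicit semidefinite program. No assumption is made on the size, symmetry or spectral gap of the network. The same formula gives the worst-case imbalance of the weights in delayed Push-Sum. Examples show that the error is not determined by the set of eigenvalues of the protocol, and that it can follow any power law $(hB)^\alpha$, $0<\alpha<1$, over an arbitrarily long range.

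## I. Introduction

This article studies the value computed by a distributed averaging algorithm whose messages are delayed. Tsianos and Rabbat [1] observed that delays change the consensus value as well as the convergence rate. For fixed delays they gave a formula for the new value. For time-varying delays they showed that it is a convex combination of the initial values, and noted that a finer description is difficult because the value depends on the whole sequence of delays. This was one of their reasons for recommending Push-Sum.

The question matters in distributed optimization and estimation, where a change in the consensus weights means that the data of some nodes count more than intended. Someone running an averaging protocol knows the network, the weights and a bound on the delays, and would like to know how wrong the answer can be. Direct computation involves all delay sequences over an infinite horizon and all initial values. For reversible protocols, we reduce this problem, up to a constant factor, to a convex program built from the delay-free protocol.

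### A. Contributions

All results concern a fixed reversible protocol whose nodes give total weight between $\kappa h$ and $h\le1/2$ to their neighbours.

*A formula for the worst-case error:* Theorem 1 bounds the error above and below by the same quantity, for every such network and every delay bound $B$. The upper constant is absolute, and the lower constant depends only on $\kappa$.

*Computation and step-size dependence:* Up to a constant, this quantity is the value of a semidefinite program with logarithmically many blocks in the inverse spectral gap. It depends on $h$ and $B$ only through $hB$.

*Weights in Push-Sum:* In the Push-Sum delay model of [1], where messages may arrive together or out of order, the same formula gives the largest imbalance of the weights.

*Limits of spectral information:* On vertex-transitive networks the formula reduces to counting the dyadic intervals that contain an eigenvalue. In general, networks with the same set of eigenvalues can have errors whose ratio is arbitrarily large.

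### B. Paper Organization

Section II discusses earlier work and Section III describes the protocol. Section IV gives the delay model, the main theorem and the structure of its proof. The upper and lower bounds are proved in Sections V and VI. Section VII treats Push-Sum, Section VIII gives examples, and Section IX lists open problems. The estimates that do not involve delays are proved in the Appendix.

### C. Notation

Products, inequalities and scalar functions of vectors are taken entrywise, and $y_+=\max(y,0)$. For a probability vector $\pi$ we write $\pi(f)=\sum_i\pi_if_i$, $\langle f,g\rangle=\pi(fg)$, $\|f\|^2=\pi(f^2)$ and $\|f\|_1=\pi(|f|)$. A random node has *density* $\rho$ if it equals $i$ with probability $\pi_i\rho_i$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$.

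## II. Previous Work

Convergence of consensus under bounded delays is classical [2], [3]. Rates and weaker conditions appear in [4]–[6]. The consensus value is known when the delays do not vary with time [1], [7], [8]. For independent random update matrices, its mean and variance are studied in [9], [10]. Push-Sum [11] keeps the exact average under bounded delays by carrying a second variable [1], [12]. We know of no published estimate that determines the order of the error on an arbitrary given reversible network under arbitrary bounded delays.

The closest mechanism occurs for diffusions and walks on the line. Fabes and Kenig [13] showed that a bounded change of speed, depending on position and time, can make the law of a diffusion at a fixed time singular. Gurel-Gurevich, Peres and Zeitouni [14] concentrate a walk at one site by controlling its speed on geometrically shrinking time windows. Our lower bound also uses such windows, on a general network and with random signs.

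We also use several ideas from analysis. The quantity $N_i$ is a Littlewood–Paley square function in the sense of Stein [15]. The upper bound follows the martingale proof of Fefferman's $H^1$–BMO inequality [16]. The weight constructed in the Appendix is a change of density in the manner of Maurey [17].

## III. Distributed Averaging

Let $P$ be an irreducible stochastic matrix on $n\ge2$ nodes that is reversible: $\pi_ip_{ij}=\pi_jp_{ji}$ for a probability vector $\pi$. For a step size $0<h\le1/2$, put
$$W=(1-h)I+hP,\qquad L=I-W.$$
Without delays, the iteration $x(t+1)=Wx(t)$ converges to $\pi(x(0))$ at every node. This is the ordinary average when $P$ is symmetric.

For lower bounds we assume that $p_{ii}\le1-\kappa$ for all $i$, with $\kappa>0$. Thus $\kappa h\le 1-W_{ii}\le h$. Simple random walk on any graph without loops has $\kappa=1$.

The eigenvalues $\lambda$ of $I-P$ lie in $[0,2]$. Let $\gamma$ be the smallest positive one, and let $f_\lambda$ be the component of $f$ in the eigenspace of $\lambda$. If $K$ is a polynomial in $P$, then $K(\lambda)$ denotes its eigenvalue on that space. The Dirichlet form is
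$$\mathcal D(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{i,j}\pi_ip_{ij}(f_i-f_j)^2 .$$
Since $1-z^j\le j(1-z)$ on $[-1,1]$, we have
$$\langle f,(I-P^j)f\rangle\le j\mathcal D(f),\qquad \|f-W^tf\|^2\le\langle f,(I-W^t)f\rangle\le ht\,\mathcal D(f).\tag{1}$$

## IV. Time-Varying Communication Delays

### A. Delay Model

Fix an integer $B\ge1$ and put $\varepsilon=hB$. A *schedule* is any choice of delays $b_{ij}(t)\in\{0,\dots,B\}$ with $b_{ii}(t)=0$. The nodes compute
$$x_i(t+1)=\sum_jW_{ij}\,x_j\big(t-b_{ij}(t)\big),\tag{2}$$
where $x(t)=x(0)$ for $t<0$. Because $W$ is irreducible with positive diagonal and the delays are bounded, all $x_i(t)$ converge to a common value $v$ [2], [3]. The *worst-case error* is
$$\beta=\sup_{\text{schedules}}\ \max_{x(0)\in[0,1]^n}\big|v-\pi(x(0))\big|.$$

We analyze (2) through a particle that moves backward in time. From node $i$ at time $t+1$, it steps to node $j$ at time $t-b_{ij}(t)$ with probability $W_{ij}$. It stops on reaching a time $\le0$. A step that changes its position is a *jump*.

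By induction, $x_i(t)$ is the expected value of $x(0)$ at the final position of a particle started at $(i,t)$. The successive positions always form a Markov chain with matrix $W$. Delays affect only how many steps are taken.

**Lemma 1.** *Start the particle from $\pi$ at any time $t_*$. Let each jump receive a delay in $\{0,\dots,B\}$ by any randomized rule that depends on the history up to and including that jump. Then the final density $\rho$ satisfies $\|\rho-1\|_1\le2\beta$.*

*Proof.* Fix $x(0)=f\in[0,1]^n$. For $t<t_*$ and $i\ne j$, choose $b_{ij}(t)$ recursively to maximize $x_j(t-b_{ij}(t))$. Use no delays afterwards, so that $v=\pi(x(t_*))$. Under any rule, the value of $x$ at the particle's position and time is a supermartingale. Hence $\langle\rho,f\rangle\le v\le\pi(f)+\beta$. Take $f$ to be the indicator of $\{\rho>1\}$. ∎

### B. Effect of Delays on the Consensus Value

Let $Q=(I+P)/2$ and
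$$H_k=Q^{2^k}-Q^{2^{k+1}},\qquad k\ge0.$$
The entry $[H_k\theta]_i$ is the change at node $i$ between iterations $2^k$ and $2^{k+1}$ of delay-free averaging with $Q$, started from $\theta$. Choose a bounded, possibly random, vector $\theta_k$ for each $k$. Then $\sum_k\mathbb E[H_k\theta_k]_i^2$ counts the time scales on which these vectors make node $i$ move. Replacing $\mathbb E\,\theta_k\theta_k^T$ by a general positive semidefinite matrix gives the following definition.

**Definition 1.** Let
$$\Lambda(\varepsilon)=\max\ \sum_i\pi_i\min\Big\{1,\ \varepsilon\sqrt{1+N_i}\Big\},\qquad N_i=\sum_{k\ge0}\big[H_kC_kH_k^T\big]_{ii},\tag{3}$$
where the maximum is over positive semidefinite $n\times n$ matrices $C_k$ with diagonal entries at most $1$.

**Theorem 1.** *Let $P$ be irreducible and reversible, let $0<h\le1/2$, and let $B\ge1$. Then*
$$\beta\le C\,\Lambda(hB)$$
*with an absolute constant $C$. If $p_{ii}\le1-\kappa$ for all $i$, then also*
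$$\beta\ge c(\kappa)\,\Lambda(hB).$$

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold with constants depending only on $\kappa$.*

1. *The error $\beta$ is within a constant factor of the value of a semidefinite program with at most $1+\log_2(2/\gamma)$ matrix variables of size $n\times n$ and $n$ scalar variables.*
2. *For fixed $P$, multiplying $hB$ by $a\ge1$ multiplies $\beta$ by a factor between $c$ and $Ca$, however the change is divided between $h$ and $B$.*

*Proof.* In (3), maximize $\sum_i\pi_i\sigma_i$ subject to the convex constraints $\sigma_i\le1$ and $\sigma_i^2\le\varepsilon^2(1+N_i)$. Writing $C_k$ as a covariance matrix shows that the $k$th term of $N$ has mean at most $\max_\lambda H_k(\lambda)^2$. The terms with $2^k>1/\gamma$ therefore have total mean at most $C$. Deleting them changes (3) by at most $C\varepsilon$, and the remaining value is at least $\min(1,\varepsilon)$. The second claim follows from $\Lambda(\varepsilon)\le\Lambda(a\varepsilon)\le a\Lambda(\varepsilon)$. ∎

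### C. Structure of the Proof

Assume from now on that $\varepsilon\le1$. The other case is handled in the proof of Theorem 1 below. Put
$$T_k=2^{k+1}\lceil1/h\rceil,\qquad t_k=\sum_{j<k}2T_j,$$
so that $2\cdot2^k\le hT_k\le3\cdot2^k$. We measure the part of a vector that evolves on time scale $T_k$ by
$$[g]_k^2=\sum_{\lambda>0}\mu_k(\lambda)\|g_\lambda\|^2,\qquad \mu_k(\lambda)=\min\{2^k\lambda,\ (2^k\lambda)^{-1}\}.$$

The lower bound produces matrices that resemble $H_k$ without being equal to them, so we allow a general family.

**Definition 2.** A *filter bank* is a sequence of polynomials $K_k=\sum_ja_{kj}P^j$, $k\ge0$, such that

- (a) $\sum_j|a_{kj}|(1+2^{-k}j)\le C$;
- (b) $|K_k(\lambda)|\le C\mu_k(\lambda)$ for $\lambda>0$, and $K_k(0)=0$;
- (c) $|K_k(\lambda)|\ge c$ for $2^{-k-1}<\lambda\le2^{-k}$.

A *profile* of the bank is a vector $N=\sum_k\mathbb E(K_k\theta_k)^2$, where the $\theta_k$ are random vectors with $|\theta_k|\le1$. Let $\Lambda_K$ be the maximum of $\pi\big(\min\{1,\varepsilon\sqrt{1+N}\}\big)$ over profiles.

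Profiles form a compact convex set. The sequence $(H_k)$ is a filter bank with absolute constants, and $\Lambda_H\le\Lambda(\varepsilon)$. In statements about a general bank, constants may depend on those in (a)–(c).

**Lemma 2.** *Let $(K_k)$ be a filter bank. If $|\theta|\le1$, then $|K_k\theta|\le C$, and for every vector $w$,*
$$\|K_k(w\theta)-wK_k\theta\|^2\le C2^k\mathcal D(w).\tag{4}$$
*For every sequence of nonnegative vectors $w_k$,*
$$\sum_k\max_{|g|\le w_k}[g]_k^2\le C\sum_k\max_{|g|\le w_k}\|K_kg\|^2+C\sum_k\|w_k-w_{k+1}\|^2+C\|w_0\|^2.\tag{5}$$

We compare both $\beta$ and $\Lambda$ with a minimization problem. Its variable is a vector $r$, where $r_i^2$ should be read as a guess for the relative error in the influence of node $i$.

Let $\omega(y)=\varepsilon(1/y-1/2)_+$. On $[\sqrt\varepsilon,\infty)$ this function is $1$-Lipschitz and at most $\sqrt\varepsilon$. Moreover,
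$$\varepsilon\le2y\,\omega(y)\quad\text{for }y\le1.\tag{6}$$

**Definition 3.** For a vector $r\ge\sqrt\varepsilon$, put $r_t=W^tr$ and $\omega_k=\omega(r_{t_k})$, and let
$$J(r)=\|r\|^2+\sum_ke_k,\qquad e_k=\max_{|g|\le\omega_k}[g]_k^2.$$
Let $J^*=\inf_rJ(r)$.

Comparing eigenvalue by eigenvalue gives
$$2^k\mathcal D(r_{t_k})+\|r_{t_k}-r_{t_{k+1}}\|^2\le C[r]_k^2,\qquad\sum_k[r]_k^2\le4\|r\|^2.\tag{7}$$
Since $\omega$ is $1$-Lipschitz, the first inequality also holds with $\omega_k,\omega_{k+1}$ on the left.

**Proposition 1.** *We have $\Lambda(\varepsilon)\le CJ^*$, and $J^*\le C\Lambda_K$ for every filter bank.*

**Proposition 2.** *We have $\beta\le CJ^*$.*

**Proposition 3.** *If $p_{ii}\le1-\kappa$ for all $i$, there is a filter bank with $\Lambda_K\le C\beta$. This constant and those of the bank depend only on $\kappa$.*

Lemma 2 and Proposition 1 are proved in the Appendix. Propositions 2 and 3 are proved in the next two sections.

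*Proof of Theorem 1.* For $\varepsilon\le1$, the propositions give
$$\beta\le CJ^*\le C\Lambda_H\le C\Lambda(\varepsilon)$$
and
$$\Lambda(\varepsilon)\le CJ^*\le C(\kappa)\Lambda_K\le C(\kappa)\beta.$$
For $\varepsilon>1$ we have $\beta\le1=\Lambda(\varepsilon)$. For the lower bound in this case, use only delays up to $B'=\lfloor1/h\rfloor$. Then $1/2\le hB'\le1$ and $\Lambda(hB')\ge1/2$. ∎

## V. Upper Bound on the Error

We divide time into windows of geometrically increasing length. In each window, the particle almost always takes a prescribed number of steps before the delays can stop it. Those steps smooth the data, which limits what can be gained by choosing when to stop.

### A. One Window

Let $\Delta_k=36\cdot2^kB$, $s_0=0$ and $s_{k+1}=s_k+2T_k+\Delta_k$. Fix a schedule and an integer $k_*$. Start the particle from $\pi$ at time $s_{k_*+1}$, and let $\rho_k$ be its density when it first reaches a time $\le s_k$. Define
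$$\delta_k(y)=\sum_{0\le s<\Delta_k}W^s|Ly|,\qquad\text{so that}\qquad\pi(\delta_k(y))=\Delta_k\|Ly\|_1.$$

**Lemma 3.** *For $k\le k_*$ and $y\in[0,1]^n$,*
$$\langle\rho_k,y\rangle\ge\big\langle\rho_{k+1},W^{2T_k}(y-\delta_k(y))_+\big\rangle-2^{-k}\varepsilon.$$

*Proof.* Let $X_0,X_1,\dots$ be the positions from the first time $\le s_{k+1}$ onward, continued indefinitely as a $W$-chain. Let $\tau$ be the number of steps needed to reach a time $\le s_k$. Then $\tau'=\max(\tau,2T_k)$ is a stopping time between $2T_k$ and $2T_k+\Delta_k$. By optional stopping, the conditional mean of $y(X_{\tau'})$ given the first $2T_k$ steps is at least $(y-\delta_k(y))(X_{2T_k})$. It is also nonnegative.

It remains to bound $\mathbb P(X_\tau\ne X_{\tau'})$, which is at most $h\,\mathbb E(\tau'-\tau)$. Let $\nu$ be the number of jumps in the first $2T_k$ steps. The particle loses at most $B$ time units on entering the window and at each jump. Hence
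$$\tau'-\tau\le B(1+\nu-36\cdot2^k)_+.$$
The variable $\nu$ is dominated by a binomial variable of mean at most $6\cdot2^k$. Chernoff's bound gives $\mathbb P(\nu\ge j)\le2^{-j}$ for $j\ge36\cdot2^k$. Thus $h\,\mathbb E(\tau'-\tau)\le2^{-k}\varepsilon$. ∎

### B. Weighted Energy Estimates

Let $[\Gamma f]_i=\sum_jW_{ij}(f_j-f_i)^2$. Since $W_{ii}\ge1/2$,
$$\Gamma f\le2\big(W(f^2)-(Wf)^2\big).\tag{8}$$

We need the following standard martingale estimate. Let $U_s$ be a martingale or a nonnegative submartingale with $|U_s|\le1$, and let $Y_s$ be adapted. Then
$$\mathbb E\sum_sY_s^2\operatorname{Var}(U_{s+1}\mid\mathcal F_s)\le\mathbb E\max_sY_s^2.\tag{9}$$
Indeed, each conditional variance is at most $\mathbb E[U_{s+1}^2-U_s^2\mid\mathcal F_s]$. Their sum from any time onward therefore has conditional mean at most $1$. Replacing $Y_s^2$ by its running maximum and summing by parts proves (9).

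Fix $r\ge\sqrt\varepsilon$ and put $d_k=\|r_{t_k}\|^2-\|r_{t_{k+1}}\|^2$. Then $\sum_kd_k\le\|r\|^2$.

**Lemma 4.** *(i) If $u_t\in[0,1]^n$ and $u_{t+1}\le Wu_t$ for all $t$, then*
$$\sum_t\langle r_t^2,\Gamma u_t\rangle\le32\|r\|^2.$$

*(ii) If $|\theta|\le1$ and $T=T_k$, then*
$$\sum_{0\le s<T}\big\langle\omega(r_{t_k+s})^2,\ \Gamma(W^{2T-s}\theta)\big\rangle\le C\big(e_k+[r]_k^2+d_k\big).$$

*Proof.* Let $X$ be a stationary $W$-chain.

(i) Fix $m$. For $0\le s\le m$, the process $U_s=u_{m-s}(X_s)$ is a submartingale and $Y_s=r_{m-s}(X_s)$ is a martingale. By (8), (9) and Doob's inequality,
$$\sum_{t<m}\langle r_{t+1}^2,\Gamma u_t\rangle\le8\|r\|^2.$$
Now use $r_t\le2r_{t+1}$ and let $m\to\infty$.

(ii) For $0\le s\le T$, let
$$U_s=(W^{2T+1-s}\theta)(X_s),\qquad Y_s=r_{t_k+s}(X_s)-r_{t_k}(X_0).$$
Then $U$ is a martingale. By reversibility, $r_{t_k+s}(X_s)$ is a martingale when $s$ runs backward. Doob's inequality therefore gives $\mathbb E\max_sY_s^2\le16d_k$. Also, $\omega(r_{t_k+s}(X_s))\le\omega_k(X_0)+|Y_s|$. By (8) and (9), the sum in (ii) is at most
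$$4\,\mathbb E\big[\omega_k(X_0)^2(U_T-U_0)^2\big]+64d_k.$$

The variable $\omega_k(X_0)(U_T-U_0)$ is the image of $\omega_k(X_0)\theta(X_{2T+1})$ under the orthogonal projection $\mathbb E[\,\cdot\mid\mathcal F_T]-\mathbb E[\,\cdot\mid\mathcal F_0]$. Put $g=\omega_k\theta$. By (1) and (7), replacing $\omega_k(X_0)\theta(X_{2T+1})$ by $g(X_{2T+1})$ makes an error of $L^2$ norm at most $C[r]_k$. The image of $g(X_{2T+1})$ has squared norm
$$\|W^{T+1}g\|^2-\|W^{2T+1}g\|^2\le C[g]_k^2\le Ce_k.\qquad∎$$

### C. Proof of Proposition 2

Let $x(0)=f\in[0,1]^n$. We show that $v\ge\pi(f)-CJ(r)$. Applying this also to $1-f$ proves the proposition.

We construct vectors $u_t$ by averaging without delays and repeatedly discarding two things: what the delays could remove, and whatever lies where $r_t\ge1$. Let $\chi(y)=(1-y^2)_+^2$ and
$$u_0=\min\{\chi(r),\ (f-\delta_0(f))_+\}.$$
Given $u_{t_k}$, write $T=T_k$ and define
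$$u_{t_k+s}=W^su_{t_k}\quad(0\le s<2T),\qquad\tilde u_t=\min\{u_t,\chi(r_t)\},$$
$$y_k=\frac1T\sum_{0\le s<T}W^{2T-s}\tilde u_{t_k+s},\qquad u_{t_{k+1}}=\min\big\{\chi(r_{t_{k+1}}),\ (y_k-\delta_{k+1}(y_k))_+\big\}.$$
Then $y_k\le W^{2T}u_{t_k}$, and $u_{t+1}\le Wu_t$ for every $t$. Applying Lemma 3 successively to $f,y_0,\dots,y_{k_*-1}$ gives
$$\pi\big(x(s_{k_*+1})\big)=\langle\rho_0,f\rangle\ge\pi(u_{t_{k_*}})-2\varepsilon.\tag{10}$$

It remains to bound the discarded mass. Since $1-\chi(y)\le2y^2$ and $|Lf|\le h$,
$$\pi(u_0)\ge\pi(f)-2\|r\|^2-36\varepsilon.\tag{11}$$
The function $4y^2-\chi(y)$ is convex, so
$$W^s\chi(r_{t_k})-\chi(r_{t_k+s})\le4\big(W^s(r_{t_k}^2)-r_{t_k+s}^2\big).$$
The right side is nonnegative, and its mean is at most $4d_k$ for $s\le2T$. Because $u_{t_k}\le\chi(r_{t_k})$, each of the two truncations by $\chi$ costs at most $4d_k$. Hence
$$\pi(u_{t_{k+1}})\ge\pi(u_{t_k})-8d_k-\Delta_{k+1}\|Ly_k\|_1.\tag{12}$$

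Let $\theta=\operatorname{sign}(Ly_k)$ and $q_s=W^{2T-s}\theta$. Since $\Delta_{k+1}\le36\varepsilon T$,
$$\Delta_{k+1}\|Ly_k\|_1\le36\sum_{0\le s<T}\varepsilon\langle q_s,L\tilde u_{t_k+s}\rangle.$$
Write $t=t_k+s$ and expand the inner product as a sum over edges. The vector $\tilde u_t$ vanishes where $r_t\ge1$, so only edges with an endpoint in $\{r_t<1\}$ contribute. By Cauchy–Schwarz, (6), and $\Gamma\tilde u_t\le\Gamma u_t+\Gamma\chi(r_t)$,
$$\begin{aligned}\varepsilon\langle q_s,L\tilde u_t\rangle&\le\varepsilon\,\pi\Big(\mathbf 1_{\{r_t<1\}}\sqrt{\Gamma q_s\,\Gamma\tilde u_t}\Big)\\&\le\langle\omega(r_t)^2,\Gamma q_s\rangle+\langle r_t^2,\Gamma u_t\rangle+\pi\big(\Gamma\chi(r_t)\big).\end{aligned}$$

Sum over $s$ and $k$. By Lemma 4 and (7), the first two terms contribute at most $CJ(r)$. Since $\chi$ is Lipschitz, the third contributes at most $C\sum_t\langle r_t,Lr_t\rangle\le C\|r\|^2$.

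Combining (10)–(12) with $\varepsilon\le\|r\|^2$ gives $\pi(x(s_{k_*+1}))\ge\pi(f)-CJ(r)$. Let $k_*\to\infty$. ∎

## VI. Lower Bound on the Error

In this section $p_{ii}\le1-\kappa$, and constants may depend on $\kappa$.

### A. Fixed Delays

Fixed delays already cause an error of order $\varepsilon$, which will absorb the remainders below. The argument is the conserved-quantity form of the known formulas in [1], [7].

**Lemma 5.** *We have $\beta\ge\kappa^2\varepsilon/16$.*

*Proof.* Give delay $B$ to all messages sent by nodes in a set $A$, and no delay to the others. Then
$$\pi(x(t))+\sum_{j\in A}\pi_j(1-W_{jj})\sum_{b=1}^Bx_j(t-b)$$
does not depend on $t$. Take $x(0)=\mathbf 1_A$ and put $a=B\sum_{j\in A}\pi_j(1-W_{jj})\le1$. We obtain
$$v-\pi(A)=\frac{a\,\pi(A^c)}{1+a}\ge\frac{\kappa\varepsilon}2\,\pi(A)\pi(A^c).$$
Stationarity gives $\kappa\pi_i\le1-\pi_i$ for all $i$. For a uniformly random set $A$, it follows that
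$$\mathbb E\,\pi(A)\pi(A^c)=\tfrac14\Big(1-\sum_i\pi_i^2\Big)\ge\kappa/8.\qquad∎$$

### B. Changing the Density on One Time Scale

Write $T=T_k$, $S=\lceil4/\kappa\rceil T$ and $\Delta=2^kB\le T/2$. In this section, window $k$ consists of $S$ time units followed by a number of undelayed steps that is uniform on $\{0,\dots,T-1\}$. These random lengths are drawn independently in advance. The particle crosses the windows $k_*-1,\dots,0$ in this order.

On entering a window, the particle chooses one of two modes. In the *fast* mode it uses no delays. In the *slow* mode it gives delay $B$ to the first $2^k$ jumps that occur within its first $S-\Delta$ steps.

If there are $2^k$ such jumps, the slow mode takes exactly $S-\Delta$ steps in the $S$ time units. The number of jumps in $S-\Delta$ steps dominates a binomial variable of mean at least $4\cdot2^k$. It is therefore smaller than $2^k$ with probability at most $e^{-2^k}$. In that case at most $\Delta$ additional steps are taken, and they contain a jump with probability at most $h\Delta=2^k\varepsilon$.

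We may thus treat every slow window as taking exactly $S-\Delta$ steps. The total variation error over all windows is at most $\sum_k2^ke^{-2^k}\varepsilon\le\varepsilon$.

In this idealized process, suppose the entering density is $\rho_{k+1}$, and let $|m_k|\le\rho_{k+1}$. Send the part $(\rho_{k+1}+m_k)/2$ through the slow mode and the rest through the fast mode. With $A_T=T^{-1}\sum_{0\le s<T}W^s$, the new density is
$$\rho_k=\tfrac12A_T\big[W^{S-\Delta}(\rho_{k+1}+m_k)+W^S(\rho_{k+1}-m_k)\big]=G_k\rho_{k+1}+D_km_k,\tag{13}$$
where
$$G_k=\tfrac12A_T(W^{S-\Delta}+W^S),\qquad D_k=\frac{\Delta}{2T}(I-W^T)W^{S-\Delta}A_\Delta.$$
By Lemma 1, every sequence (13) started from $\rho_{k_*}=1$ satisfies
$$\|\rho_0-1\|_1\le2\beta+2\varepsilon.\tag{14}$$

Put $\bar G_k=G_0\cdots G_{k-1}$, with $\bar G_0=I$, and $K_k=\varepsilon^{-1}\bar G_kD_k$. Then
$$K_k=\frac1{2hT_0}\big(W^{T_k}-W^{2T_k}\big)\Theta_k,$$
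where $\Theta_k$ is a convex combination of powers $W^s$ with $s\le CT_k$. Each $W^s$ is a convex combination of powers of $P$ with mean exponent $hs$, which gives property (a). Properties (b) and (c) follow from $W(\lambda)=1-h\lambda$. Thus $(K_k)$ is a filter bank. In the same way, $|D_k(\lambda)|\le C\varepsilon\mu_k(\lambda)$.

### C. Proof of Proposition 3

By Lemma 5 we may assume that $\varepsilon$ is below a small constant. Let $\theta_k$ be independent random vectors with $|\theta_k|\le1$ that realize a maximizing profile. Let $\xi_k,\xi_k'$ be further independent uniform signs. Take $k_*$ so large that $\sum_{k\ge k_*}\max_\lambda K_k(\lambda)^2\le1$, and set $\rho_k=1$ for $k\ge k_*$.

Let $\eta(y)=\min\{1/2,\,y,\,2-y\}$ and $w_k=\eta(\rho_{k+1})$. For $k<k_*$, use (13) with
$$m_k=\tfrac12\big(\xi_kw_k\theta_k+\xi_k'g_k\big),$$
where $g_k$ maximizes $\|K_kg\|$ over $|g|\le w_k$. The first term creates the error we want. The second will let us bound the roughness of the densities.

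By (13) and induction, $0\le\rho_k\le2$. The vectors $Z_k=\bar G_k\rho_k$ satisfy
$$Z_{k_*}=1,\qquad Z_k-Z_{k+1}=\varepsilon K_km_k,\qquad Z_0=\rho_0,$$
and they form a martingale as $k$ decreases.

*Step 1: the densities are smooth.* We claim that
$$R:=\sum_k\mathbb E\big[2^k\mathcal D(\rho_{k+1})+\|\rho_k-\rho_{k+1}\|^2\big]\le C.\tag{15}$$
We have $\rho_{k+1}-1=\sum_{k<j<k_*}G_{k+1}\cdots G_{j-1}D_jm_j$. The random signs make the cross terms vanish in expectation, and the matrices $G_l$ do not increase $\mathcal D$. Hence
$$\sum_k2^k\,\mathbb E\mathcal D(\rho_{k+1})\le\sum_j2^j\,\mathbb E\mathcal D(D_jm_j).$$
Next, $\|D_km_k\|^2+2^k\mathcal D(D_km_k)\le C\varepsilon^2[m_k]_k^2$. By (1), also $\|(I-G_k)\rho_{k+1}\|^2\le C2^k\mathcal D(\rho_{k+1})$. Together these give
$$R\le C\varepsilon^2\,\mathbb E\sum_k\max_{|g|\le w_k}[g]_k^2.$$

Apply (5) to the right side. Orthogonality of the martingale increments gives
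$$\frac{\varepsilon^2}4\sum_{k<k_*}\mathbb E\|K_kg_k\|^2\le\mathbb E\|\rho_0-1\|^2\le1.$$
Since $\eta$ is $1$-Lipschitz, $\sum_k\mathbb E\|w_k-w_{k+1}\|^2\le R$. Thus $R\le C+C\varepsilon^2R$. As $R$ is finite and $\varepsilon$ is small, (15) follows.

Define the remainder
$$z_k=K_k(w_k\theta_k)-\eta(Z_{k+1})K_k\theta_k.$$
By (4) and (1),
$$\|z_k\|^2\le C2^k\mathcal D(w_k)+C\|\rho_{k+1}-Z_{k+1}\|^2\le C2^k\mathcal D(\rho_{k+1}).$$
Consequently,
$$\sum_{k<k_*}\mathbb E\|z_k\|^2\le C.\tag{16}$$

*Step 2: the martingale spreads at each node.* Fix a node and evaluate all vectors there. Put
$$N=\sum_{k<k_*}\mathbb E(K_k\theta_k)^2,\qquad\sigma=\min\{1,\varepsilon\sqrt{1+N}\},\qquad a=\mathbb E|Z_0-1|.$$
We show that
$$a\ge c\sigma-C\varepsilon\Big(1+\sum_{k<k_*}\mathbb Ez_k^2\Big).\tag{17}$$
This is clear if $a\ge\sigma/4$. Otherwise, the martingale property and Markov's inequality show that each event $F_k=\{|Z_{k+1}-1|\le\sigma/2\}$ has probability at least $1/2$. This event is independent of $\theta_k$, and on it $\eta(Z_{k+1})=1/2$.

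Consider the convex function $\Phi(y)=\sqrt{\sigma^2+y^2}-\sigma\le|y|$. It satisfies $\Phi''\ge c/\sigma$ for $|y|\le C\sigma$, and $|\varepsilon K_k(w_k\theta_k)|\le C\varepsilon\le C\sigma$. Average first over $\xi_k'$, using convexity, and then over $\xi_k$. This gives
$$\begin{aligned}\mathbb E\Phi(Z_k-1)-\mathbb E\Phi(Z_{k+1}-1)&\ge\frac{c\varepsilon^2}\sigma\,\mathbb E\big[\mathbf 1_{F_k}\,(K_k(w_k\theta_k))^2\big]\\&\ge\frac{c\varepsilon^2}\sigma\Big(\tfrac1{16}\mathbb E(K_k\theta_k)^2-\mathbb Ez_k^2\Big).\end{aligned}$$
Sum over $k$. Since $\varepsilon^2N\ge\sigma^2-\varepsilon^2$ and $\sigma\ge\varepsilon$, we obtain (17).

Finally, average (17) over the nodes and use (14) and (16). The result is $2\beta+2\varepsilon\ge c\,\pi(\sigma)-C\varepsilon$. As $k_*\to\infty$, $\pi(\sigma)\to\Lambda_K$. Hence $\Lambda_K\le C(\beta+\varepsilon)\le C\beta$ by Lemma 5. ∎

## VII. Push-Sum Consensus

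Consider Push-Sum with the column stochastic matrix $W^T$. Node $i$ starts with weight $\pi_i$. In each iteration it keeps the fraction $W_{ii}$ of its current weight and sends the fraction $W_{ij}$ to node $j$. As in [1], each message has its own delay of at most $B$, and a receiver adds up everything that arrives. Let $M_i(t)$ be the weight that is held by node $i$, or is in transit to it, at time $t$.

**Corollary 2.** *Under the assumptions of Theorem 1, with constants depending only on $\kappa$,*
$$\sup_{\text{delays}}\ \sup_t\ \frac12\sum_i|M_i(t)-\pi_i|=\beta\asymp\Lambda(hB).$$

*Proof.* A unit of weight moves exactly like the particle of Section IV-A with its clock reversed. The possible vectors $M(t)$ are therefore the final laws of particles started from $\pi$ at time $t$. Lemma 1 bounds the left side by $\beta$. The reverse inequality holds because $\pi(x(t))\to v$ for every schedule. ∎

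Thus $\Lambda$ also measures how much correction the second variable of Push-Sum may have to supply.

## VIII. Examples

Let $m(P)$ be the number of intervals $(2^{-j-1},2^{-j}]$, $j\ge-1$, that contain an eigenvalue of $I-P$. For every choice of the matrices in (3),
$$\pi(N)\le\sum_k\max_\lambda H_k(\lambda)^2\le Cm(P).\tag{18}$$
Jensen's inequality gives $\Lambda(\varepsilon)\le C\min\{1,\varepsilon\sqrt{m(P)}\}$.

*Vertex-transitive networks.* Suppose that the permutations preserving $P$ act transitively on the nodes. Then each eigenspace projector has constant diagonal. If $(2^{-k-1},2^{-k}]$ contains an eigenvalue $\lambda$, let $C_k$ be its projector, scaled to have unit diagonal. This contributes $H_k(\lambda)^2\ge c$ to every $N_i$. Hence, with constants depending only on $\kappa$,
$$\beta\asymp\min\big\{1,\ hB\sqrt{m(P)}\big\}.$$

*Networks whose parts have different numbers of scales.* Take disjoint rings of lengths $2^m$ for $2\le m\le m_*$, where $m_*\ge3$. Let a fraction $\phi_m>0$ of all nodes lie in rings of length $2^m$. Let $P_0$ be simple random walk on this union, and connect the rings weakly by
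$$P=(1-\delta)P_0+\delta\,\mathbf 1\mathbf 1^T/n,\qquad\delta=4^{-m_*}.$$
This matrix is symmetric, and we may take $\kappa=1/2$.

The eigenvectors supported on one ring of length $2^m$ and having mean zero occupy between $cm$ and $Cm$ dyadic intervals. The mean-zero vectors that are constant on each ring have the single eigenvalue $\delta$. The argument for (18), applied on one ring, shows that the average of $N$ there is at most $Cm$. Block-diagonal matrices $C_k$, formed from the scaled projectors of the individual rings, give $1+N_i\ge cm$ on all rings simultaneously. Therefore
$$\beta\asymp\sum_m\phi_m\min\{1,\ hB\sqrt m\}.$$

If $\phi_m\asymp2^{-m}$, then $\beta\asymp hB$ for $hB\le1$. If instead $\phi_m\asymp m^{-1-\alpha/2}$ with $0<\alpha<1$, then, with constants depending on $\alpha$,
$$\beta\asymp(hB)^\alpha\qquad\text{for }m_*^{-1/2}\le hB\le1.$$
For a given $m_*$, all these networks have the same set of eigenvalues and differ in the multiplicities. Neither the spectral gap nor the set of eigenvalues can therefore determine the error up to a constant.

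## IX. Concluding Remarks and Future Work

For a reversible protocol with self-weights at least $1/2$ and comparable total neighbour weights, the worst-case error under bounded delays is determined, up to a constant, by $hB$ and the delay-free protocol. Each time scale on which a node is active lets the delays change its influence by a relative amount of order $hB$. These changes add in squares until they reach order one.

Several questions remain. Both halves of the proof use reversibility, and we do not know the corresponding formula for general directed networks. When nodes give very different total weights to their neighbours, the upper bound still holds, but a sharp formula would need to account for these differences. Our model keeps the weight of each link fixed, so it does not cover the row stochastic rule of [1], which moves the weight of a silent link to the self-loop. It would also be useful to choose, for a given graph, weights that make $\Lambda$ small while keeping a prescribed convergence rate.

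## Appendix: Proofs of Lemma 2 and Proposition 1

### A. Proof of Lemma 2

Property (a) gives $|K_k\theta|\le C$. At node $i$, the vector in (4) has absolute value at most
$$\sum_j|a_{kj}|\sum_l[P^j]_{il}\,|w_l-w_i|.$$
By Cauchy–Schwarz and (1), its squared norm is at most $C\sum_jj|a_{kj}|\mathcal D(w)\le C2^k\mathcal D(w)$.

For (5), note that $\mu_k(\lambda)\le2\cdot2^{-|j-k|}$ on $(2^{-j-1},2^{-j}]$, and that $\mu_k(\lambda)\le2^{-k}$ for $\lambda>1$. By (c),
$$[g]_k^2\le2^{-k}\|g\|^2+C\sum_j2^{-|j-k|}\|K_jg\|^2.$$
Let $|g|\le w_k$. Then $\|g\|\le\|w_0\|+\|w_k-w_0\|$. Clipping $g$ to $[-w_j,w_j]$ changes it by at most $|w_k-w_j|$, so
$$\|K_jg\|\le\max_{|g'|\le w_j}\|K_jg'\|+C\|w_k-w_j\|.$$
Finally, $\|w_k-w_j\|^2\le|j-k|\sum_l\|w_l-w_{l+1}\|^2$, where $\min(j,k)\le l<\max(j,k)$. Summing over $j$ and $k$ proves (5). ∎

### B. Proof that $\Lambda(\varepsilon)\le CJ^*$

We use two known results.

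- If $W$ is a reversible stochastic matrix and $r\ge0$, then $\|\sup_tW^{2t}r\|\le2\|r\|$. This is the maximal inequality of Rota and Stein [18], [15].
- If $A$ and $C'$ are positive semidefinite and $C'$ has diagonal entries at most $1$, then $\operatorname{tr}(AC')\le2\max_{|\theta|\le1}\theta^TA\theta$. This is the positive semidefinite case of Grothendieck's inequality; see [19].

Fix $r\ge\sqrt\varepsilon$ and matrices $C_k$ as in (3). Let $N^{(k)}$ be the diagonal of $H_kC_kH_k^T$, and let $r^*=\sup_kr_{t_k}$. Where $r^*<1$, (6) gives $\varepsilon\le2r^*\omega_k$ for all $k$. Hence, at every node,
$$\min\{1,\varepsilon\sqrt{1+N}\}\le\varepsilon+(r^*)^2+\sum_k\omega_k^2N^{(k)}.$$
The times $t_k$ are even, so $\|r^*\|\le2\|r\|$. By Grothendieck's inequality, (4), (b) and (7),
$$\langle\omega_k^2,N^{(k)}\rangle\le2\max_{|\theta|\le1}\|\omega_kH_k\theta\|^2\le C\big(e_k+[r]_k^2\big).$$
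Summing gives $\Lambda(\varepsilon)\le CJ(r)$. ∎

### C. Proof that $J^*\le C\Lambda_K$

Let $F(y)=\min\{1,\varepsilon\sqrt{1+y}\}$, let $N^*$ be a maximizing profile, and put $\sigma=F(N^*)$. The function $F$ is nonnegative, nondecreasing and concave. For any profile $N$ and $0<s<1$, it follows that
$$\Lambda_K\ge\pi\big(F((1-s)N^*+sN)\big)\ge(1-s)\,\pi\big(F(N^*+sN)\big).$$
Taking the right derivative at $s=0$ and then maximizing over $N$ gives
$$\sum_k\alpha_k\le2\Lambda_K,\qquad\alpha_k=\max_{|\theta|\le1}\pi\Big(\frac{\varepsilon^2}\sigma\mathbf 1_{\{\sigma<1\}}(K_k\theta)^2\Big).\tag{19}$$

Choose $r=4\sqrt\sigma$. Then $r\ge\sqrt\varepsilon$ and $\|r\|^2=16\Lambda_K$. We must pass from the weight in (19), which may be irregular, to the smoothed weights $\omega_k$.

Fix $k$ and write $\bar r=r_{t_k}$. Let $g=\omega_k\theta$ with $|\theta|\le1$. By (4) and (7),
$$\|K_kg-\omega_kK_k\theta\|\le C[r]_k.\tag{20}$$
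Since $\omega_k\le\bar r$, there is a constant $C_1$ with $|\omega_kK_k\theta|\le C_1\bar r$. Let $\varphi$ be $K_kg$ clipped to $[-C_1\bar r,C_1\bar r]$. Then (20) also holds with $\varphi$ in place of $K_kg$.

Clipping is Lipschitz in both the value and the bounds. The map $(a,y)\mapsto a^2/y$ is Lipschitz on the convex cone $|a|\le C_1y$. Therefore (b) and (7) give
$$2^k\mathcal D(\varphi^2/\bar r)\le C2^k\big(\mathcal D(K_kg)+\mathcal D(\bar r)\big)\le C\big(e_k+[r]_k^2\big).\tag{21}$$

At every node, $1\le2\cdot\mathbf 1_{\{r\le2\bar r\}}+(r-\bar r)/\bar r$. Multiplying by $\varphi^2$ and averaging gives
$$\|\varphi\|^2\le2\big\|\mathbf 1_{\{r\le2\bar r\}}\varphi\big\|^2+\big\langle r-\bar r,\ \varphi^2/\bar r\big\rangle.\tag{22}$$

Consider the first term. Where $r\le2\bar r$ and $\omega_k>0$, we have $\bar r<2$, hence $r<4$ and $\sigma<1$. There also $\omega_k\le2\varepsilon/r=\varepsilon/(2\sqrt\sigma)$. By (20), the first term of (22) is at most $\alpha_k+C[r]_k^2$.

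For the second term, use $r-\bar r=(I-W^{t_k})r$ and
$$\big(1-(1-h\lambda)^{t_k}\big)^2\le C\,2^k\lambda\,\mu_k(\lambda).$$
By Cauchy–Schwarz over the eigenspaces and (21), this term is at most $C[r]_k\big(\sqrt{e_k}+[r]_k\big)$. We conclude that
$$\max_{|g|\le\omega_k}\|K_kg\|^2\le C\big(\alpha_k+[r]_k^2+[r]_k\sqrt{e_k}\big).$$

Let $E=\sum_ke_k$, which is finite because the network is finite and $\omega_k\le\sqrt\varepsilon$. Apply (5) with $w_k=\omega_k$. Using (7), (19) and $\|\omega_0\|^2\le\varepsilon\le\Lambda_K$, we obtain
$$E\le C\Lambda_K+C\sqrt{\Lambda_KE}.$$
Hence $E\le C\Lambda_K$, and $J^*\le J(r)\le C\Lambda_K$. ∎

## References

[1] K. I. Tsianos and M. G. Rabbat, "The impact of communication delays on distributed consensus algorithms," arXiv:1207.5839, 2012.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

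[3] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," in *IEEE Conference on Decision and Control*, 2005.

[4] M. Cao, A. S. Morse, and B. D. O. Anderson, "Reaching a consensus in a dynamically changing environment: Convergence rates, measurement delays, and asynchronous events," *SIAM Journal on Control and Optimization*, vol. 47, pp. 601–623, 2008.

[5] A. Nedić and A. Ozdaglar, "Convergence rate for consensus with delays," *Journal of Global Optimization*, vol. 47, pp. 437–456, 2010.

[6] A. V. Proskurnikov and G. Calafiore, "New results on delay robustness of consensus algorithms," arXiv:2009.02714, 2020.

[7] F. M. Atay, "On the duality between consensus problems and Markov processes, with application to delay systems," *Markov Processes and Related Fields*, vol. 22, pp. 537–553, 2016.

[8] S. Naderi, M. Blondin, and S. Roy, "Consensus in multi-agent systems with uniform and nonuniform communication delays," arXiv:2603.16523, 2026.

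[9] V. M. Preciado, A. Tahbaz-Salehi, and A. Jadbabaie, "On asymptotic consensus value in directed random networks," in *IEEE Conference on Decision and Control*, 2010.

[10] P. Frasca and J. M. Hendrickx, "On the mean square error of randomized averaging algorithms," arXiv:1111.4572, 2011.

[11] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *IEEE Symposium on Foundations of Computer Science*, 2003.

[12] C. N. Hadjicostis and T. Charalambous, "Average consensus in the presence of delays and dynamically changing directed graph topologies," arXiv:1210.4778, 2012.

[13] E. B. Fabes and C. E. Kenig, "Examples of singular parabolic measures and singular transition probability densities," *Duke Mathematical Journal*, vol. 48, 1981.

[14] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, "Localization for controlled random walks and martingales," arXiv:1309.4512, 2013.

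[15] E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[16] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

[17] B. Maurey, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque*, vol. 11, 1974.

[18] G.-C. Rota, "An 'Alternierende Verfahren' for general positive operators," *Bulletin of the American Mathematical Society*, vol. 68, pp. 95–102, 1962.

[19] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, vol. 9, pp. 141–160, 1998.
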